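\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for the Adaptive Multivariable Smooth Second-Order Sliding Mode Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Wang's convergence theorem for the adaptive multivariable smooth second-order sliding mode algorithm with exponent parameter $m>2$. The state reaches the origin in fast finite time when the disturbance vanishes, and reaches an explicit neighborhood of the origin in fast finite time when the disturbance is bounded. The known Lyapunov function is treated as a sum of two mechanical energies, so that one identity replaces the block-matrix calculations of the original proof. As a result, the inequality previously imposed on the four gain coefficients is not needed: they only have to be positive. Two numerical examples illustrate the constants.
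\end{abstract}

\begin{IEEEkeywords}
Smooth second-order sliding mode, Multivariable super-twisting algorithm, Adaptive gain, Fast finite-time convergence, Ultimate boundedness.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{econd-order} sliding mode algorithms of super-twisting type are widely used because they give finite-time convergence with a continuous control signal. A smooth variant is studied in \cite{Shtessel2007}. In \cite{Moreno2008}, linear terms are added to accelerate convergence far from the origin, and a strict Lyapunov function is constructed. This construction is combined with an adaptive gain scaling in \cite{Liu2013}, and multivariable algorithms are developed in \cite{Nagesh2014,Tian2015}. Building on the scalar result \cite{WangLi2020}, Wang \cite{Wang2020} introduces an algorithm that is smooth, adaptive and multivariable. Its convergence theorem, \cite[Proposition 1]{Wang2020}, is the subject of this paper.

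The proof in \cite{Wang2020}, the only one of that theorem known to us, involves a considerable amount of algebra. It embeds the $2n$ states in $\mathbb{R}^{3n}$, computes six $3n\times3n$ matrices, and makes two quadratic forms positive definite by assuming
\begin{equation}\label{old}
m^2k_3k_4>\Big(\frac{m^3k_3}{m-1}+(2m-1)^2k_1^2\Big)k_2^2 .
\end{equation}
Quadratic forms in only $2n$ variables are available for generalized super-twisting algorithms \cite{Moreno2022,Nunes2026}. They rely on an algebraic relation between the two feedback terms, which Wang's algorithm does not satisfy.

In this paper, the theorem is proved for $m>2$ and all positive $k_1,\dots,k_4$, without the embedding and without \eqref{old}. The Lyapunov function is not new: it is twice that of \cite{Wang2020}, which derives from \cite{Moreno2008}. The simplification comes from keeping $\dot x_1$ as a variable and reading this function as the sum of two energies, one containing $\|x_2\|^2$ and the other $\|\dot x_1\|^2$. For constant gain and zero disturbance, the first dissipates whenever $x_1\ne0$ and the second through the velocity $\dot x_1$, with no cross term. These two energies are classical for Li\'enard equations \cite{Sansone1964}, and similar ones are used for Hessian-driven damping in \cite{Attouch2016}. The adaptation is then absorbed by a bounded integrating factor.

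Section II proves a scalar comparison lemma. The theorem and its proof are in Section III. Section IV evaluates the constants for two sets of gains, and Section V summarizes the paper.

Notation: $\|\cdot\|$ is the Euclidean norm and $I$ is the $n\times n$ identity matrix. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Relations involving time derivatives hold almost everywhere.

\section{Preliminaries}

As in \cite{Wang2020}, finite-time convergence is called \emph{fast} when the settling time has a logarithmic bound of the form \eqref{TW} below. The next lemma is a version of the estimates in \cite{Yu2005,Hu2018} that allows isolated points of nonsmoothness. Its proof is included.

\begin{lemma}[fast finite-time comparison]\label{lem}
Let $c_1,c_2>0$, $c_3\ge0$, $q\in(0,\frac12)$, and let $W:[0,\infty)\to[0,\infty)$ be continuous. Suppose that on each compact interval where $W>0$, apart from finitely many points, $W$ is locally absolutely continuous and
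\begin{equation}\label{comp}
\dot W\le-c_1W^{1-q}-c_2W+c_3\sqrt W .
\end{equation}
Fix $\theta\in(0,1)$, and define $R\ge0$ and $T$ by
\begin{gather}
\theta\,(c_1R^{1-2q}+c_2R)=c_3,\label{R}\\
T=\frac{\ln\left[1+c_2W(0)^q/c_1\right]}{qc_2}.\label{TW}
\end{gather}
Then $W(t)\le R^2$ for $t\ge T/(1-\theta)$, and $W(t)\le\max\{W(0),R^2\}$ for all $t\ge0$.
\end{lemma}

\begin{IEEEproof}
Put $\Phi=\ln(1+c_2W^q/c_1)$. Where $W>R^2$, \eqref{R} gives $c_3\sqrt W\le\theta(c_1W^{1-q}+c_2W)$, so
\[
\dot\Phi=\frac{qc_2\dot W}{c_1W^{1-q}+c_2W}\le-(1-\theta)qc_2 .
\]
Suppose $W(t)>R^2$, and take the least $s\in[0,t]$ such that $W>R^2$ on $(s,t]$. Integrating between the exceptional points and using continuity,
\[
0<\Phi(t)\le\Phi(s)-(1-\theta)qc_2(t-s).
\]
Thus $W(s)\ge W(t)>R^2$, and minimality forces $s=0$. Hence $W(t)\le W(0)$ and $t<T/(1-\theta)$.
\end{IEEEproof}

\section{Convergence of the Adaptive Multivariable Smooth Algorithm}

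The algorithm of \cite{Wang2020} is
\begin{equation}\label{sys}
\begin{aligned}
\dot x_1&=-k_1L_0^{\frac{m-1}{m}}\frac{x_1}{\|x_1\|^{1/m}}-k_2L_0x_1+x_2,\\
\dot x_2&=-k_3L_0^{\frac{2m-2}{m}}\frac{x_1}{\|x_1\|^{2/m}}-k_4L_0^2x_1+d,
\end{aligned}
\end{equation}
where $x_1,x_2\in\mathbb{R}^n$, $m>2$, and $d$ is measurable with $\|d\|\le\delta$. The two quotients extend continuously by zero at $x_1=0$. For constants $\kappa,\varepsilon>0$, the gain obeys
\begin{equation}\label{adapt}
L_0(0)>0,\qquad
\dot L_0=\begin{cases}\kappa,&\|x_1\|\ge\varepsilon,\\ 0,&\|x_1\|<\varepsilon.\end{cases}
\end{equation}
Solutions are taken in the sense of Filippov \cite{Filippov1988}, so they are locally absolutely continuous and $0\le\dot L_0\le\kappa$. They extend to all $t\ge0$, because $L_0\le L_0(0)+\kappa t$ and the right side of \eqref{sys} grows at most linearly in $(x_1,x_2)$.

\begin{proposition}\label{main}
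Let $m>2$ and $k_1,k_2,k_3,k_4>0$. Define
\begin{equation}\label{const}
\begin{gathered}
q=\frac1{2m-2},\qquad K=3+\frac{k_1^2}{k_3}+\frac{k_2^2}{k_4},\\
L_*=\sqrt{6\kappa K/k_2},\qquad \mu_0=\max\{1,L_*/L_0(0)\}^3,\\
c_1=\frac{k_1k_3^qL_0(0)}{K},\quad c_2=\frac{k_2L_0(0)}{2K},\quad c_3=3\delta\sqrt{\mu_0}.
\end{gathered}
\end{equation}
Let $T$ be given by \eqref{TW} with $W(0)=\mu_0V(0)$, where $V$ is the function in \eqref{V} below. Every solution of \eqref{sys}, \eqref{adapt} has the following properties.

(i) If $d=0$, then $x_1=\dot x_1=x_2=0$ for all $t\ge T$.

(ii) If $\|d\|\le\delta$ and $\theta\in(0,1)$, then for all $t\ge T/(1-\theta)$,
\begin{equation}\label{region}
2k_4L_0(0)^2\|x_1\|^2+\|\dot x_1\|^2+\|x_2\|^2\le R^2 .
\end{equation}
Here $R$ is given by \eqref{R}. It does not depend on $x_1(0)$ or $x_2(0)$, and it tends to zero with $\delta$.
\end{proposition}

\begin{IEEEproof}
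Write $z=L_0x_1$, $r=\|z\|$, $v=\dot x_1$, $\ell=\dot L_0/L_0\ge0$, and set
\[
\rho=k_1r^{-\frac1m}+k_2,\qquad
U(z)=\frac{mk_3}{2m-2}\,r^{2-\frac2m}+\frac{k_4}2\,r^2 .
\]
With $f(z)=\rho z$, $f(0)=0$ and $g=\nabla U$, system \eqref{sys} gives
\begin{equation}\label{lienard}
v=x_2-f,\qquad \dot z=L_0v+\ell z,\qquad \dot x_2=-L_0g+d .
\end{equation}
Let $h=g^Tz=k_3r^{2-2/m}+k_4r^2$. For $z\ne0$, the Jacobian of $f$ is $J=\rho I-\frac{k_1}{m}r^{-1/m}zz^T/r^2$. Since $m>2$,
\begin{equation}\label{basic}
\tfrac12h\le U\le h,\qquad \tfrac12\rho I\preceq J\preceq\rho I .
\end{equation}

\emph{Step 1: The energy identity.} Add the energies $2U+\|x_2\|^2$ and $2U+\|v\|^2$ to form
\begin{equation}\label{V}
V=4U+\|x_2\|^2+\|v\|^2 .
\end{equation}
Where $z\ne0$, we have $\dot v=\dot x_2-J\dot z$. Using \eqref{lienard} and $g^T(x_2-v)=\rho h$, we obtain
\begin{equation}\label{identity}
\begin{aligned}
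\dot V&=(4g-2Jv)^T\dot z+2(x_2+v)^T\dot x_2\\
&=-2L_0(\rho h+v^TJv)\\
&\quad+\ell\,(4h-2v^TJz)+2(x_2+v)^Td .
\end{aligned}
\end{equation}

\emph{Step 2: The three terms.} The Cauchy--Schwarz inequality gives $\|f\|^2=(k_1r^{1-1/m}+k_2r)^2\le(K-3)h$. As $x_2=f+v$,
\[
V\le4h+2\|f\|^2+3\|v\|^2\le K(2h+\|v\|^2).
\]
Also $V\ge k_3r^{2-2/m}$, that is, $r^{-1/m}\ge k_3^qV^{-q}$. By \eqref{basic},
\[
2(\rho h+v^TJv)\ge\frac{\rho V}{K}\ge\frac{k_1k_3^qV^{1-q}+k_2V}{K}.
\]
For the second term of \eqref{identity}, $\|Jz\|\le\rho r=\|x_2-v\|$, so
\[
4h-2v^TJz\le8U+2\|v\|(\|x_2\|+\|v\|)\le3V .
\]
The third term is at most $2\delta\sqrt{2V}\le3\delta\sqrt V$. Therefore
\begin{equation}\label{dV}
\dot V\le-\frac{L_0}{K}\big(k_1k_3^qV^{1-q}+k_2V\big)+3\ell V+3\delta\sqrt V .
\end{equation}

\emph{Step 3: The adaptation.} The factor $\mu=\max\{1,L_*/L_0\}^3$ is Lipschitz and nonincreasing in time, with $1\le\mu\le\mu_0$. It satisfies
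\[
\frac{\dot\mu}{\mu}+3\ell\le\frac{k_2L_0}{2K}.
\]
Indeed, the left side is zero when $L_0<L_*$, and otherwise it is at most $3\kappa/L_0\le3\kappa L_0/L_*^2$. By \eqref{dV}, $W=\mu V$ obeys
\[
\dot W\le-\frac{L_0}{K}\Big(k_1k_3^q\mu^qW^{1-q}+\frac{k_2}2W\Big)+3\delta\sqrt{\mu W}.
\]
This implies \eqref{comp}, with the constants \eqref{const}, wherever $x_1\ne0$.

\emph{Step 4: Conclusion.} The function $W$ is continuous, and it is locally absolutely continuous where $x_1\ne0$. By \eqref{sys}, $x_1$ is continuously differentiable. If $x_1=0$ and $W>0$ at some time, then $\dot x_1=x_2\ne0$ there, so this zero of $x_1$ is isolated. A compact interval on which $W>0$ thus contains only finitely many zeros of $x_1$, and Lemma~\ref{lem} applies.

The left side of \eqref{region} is at most $V\le W$, which proves (ii). If $d=0$, take $\delta=0$, so that $R=0$. Letting $\theta\to0$ proves (i).
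\end{IEEEproof}

\begin{remark}
Proposition~\ref{main} contains both statements of \cite[Proposition 1]{Wang2020}, and \eqref{comp} has the same exponents as the final inequality there. Condition \eqref{old} arises in \cite{Wang2020} because $\dot V$ is expanded into two quadratic forms in $(r^{-1/m}z,z,x_2)$, each of which is required to be definite on all of $\mathbb{R}^{3n}$. Without that expansion, the dissipation is $\rho h+v^TJv$, and both of its terms are nonnegative for any positive gains.
\end{remark}

\begin{remark}
In passing from (32) to (33), \cite{Wang2020} infers from $\dot L_0\ge0$ that the dissipation eventually dominates the adaptation term. This needs further justification, since the dead zone in \eqref{adapt} can keep $L_0$ small. Step 3 is valid from $t=0$, whether or not $L_0$ reaches $L_*$.
\end{remark}

\begin{remark}
The gain stays bounded. With $M=\max\{W(0),R^2\}$, Lemma~\ref{lem} gives $2k_4L_0^2\|x_1\|^2\le M$ at all times. Since $L_0$ grows only while $\|x_1\|\ge\varepsilon$, it follows that $L_0\le\max\{L_0(0),\varepsilon^{-1}\sqrt{M/(2k_4)}\}$.
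\end{remark}

\section{Numerical Examples}

The following values are evaluations of \eqref{const}, not simulation results. Both examples use $m=3$, $k_1=2$, $k_2=2.5$, $k_3=4$ and $\kappa=10$, as in \cite{Wang2020}. Then $q=1/4$, and \eqref{old} reads $36k_4>962.5$.

\subsection{Example I: Gains satisfying the earlier condition}
For the value $k_4=30$ chosen in \cite{Wang2020}, we have $K=101/24$, $L_*=\sqrt{101}$, $c_1\approx0.672L_0(0)$ and $c_2\approx0.297L_0(0)$.

\subsection{Example II: Gains violating the earlier condition}
For $k_4=6.25$, condition \eqref{old} fails by a factor of more than four. Proposition~\ref{main} still applies, with the comparable constants $K=5$, $L_*=\sqrt{120}$, $c_1\approx0.566L_0(0)$ and $c_2=0.25L_0(0)$.

\section{Conclusion}

The convergence theorem of \cite{Wang2020} has been derived from one energy identity, three elementary estimates and an integrating factor. For $m>2$ and any positive gain coefficients, the algorithm reaches the origin in fast finite time without disturbance, and reaches an explicit residual set in fast finite time under a bounded disturbance.

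\begin{thebibliography}{99}

\bibitem{Shtessel2007}
Y.~B. Shtessel, I.~A. Shkolnikov, and A.~Levant, ``Smooth second-order sliding modes: Missile guidance application,'' \emph{Automatica}, vol.~43, no.~8, pp.~1470--1476, 2007.

\bibitem{Moreno2008}
J.~A. Moreno and M.~Osorio, ``A Lyapunov approach to second-order sliding mode controllers and observers,'' in \emph{Proc. 47th IEEE Conf. Decision and Control}, pp.~2856--2861, 2008.

\bibitem{Liu2013}
J.~Liu, S.~Laghrouche, M.~Harmouche, and M.~Wack, ``Adaptive-gain second-order sliding mode observer design for switching power converters,'' arXiv:1303.5841, 2013.

\bibitem{Nagesh2014}
I.~Nagesh and C.~Edwards, ``A multivariable super-twisting sliding mode approach,'' \emph{Automatica}, vol.~50, no.~3, pp.~984--988, 2014.

\bibitem{Tian2015}
B.~Tian, L.~Yin, and H.~Wang, ``Finite-time reentry attitude control based on adaptive multivariable disturbance compensation,'' \emph{IEEE Trans. Ind. Electron.}, vol.~62, no.~9, pp.~5889--5898, 2015.

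\bibitem{WangLi2020}
X.~Wang, Z.~Li, Z.~He, and H.~Gao, ``Adaptive fast smooth second-order sliding mode control for attitude tracking of a 3-DOF helicopter,'' arXiv:2008.10817, 2020.

\bibitem{Wang2020}
X.~Wang, ``An adaptive multivariable smooth second-order sliding mode approach,'' arXiv:2010.05752, 2020.

\bibitem{Moreno2022}
J.~A. Moreno, H.~R\'ios, L.~Ovalle, and L.~Fridman, ``Multivariable super-twisting algorithm for systems with uncertain input matrix and perturbations,'' \emph{IEEE Trans. Autom. Control}, vol.~67, pp.~6716--6722, 2022.

\bibitem{Nunes2026}
E.~V.~L. Nunes and L.~Hsu, ``Householder-based design of multivariable super-twisting algorithm,'' arXiv:2612.10115, 2026.

\bibitem{Sansone1964}
G.~Sansone and R.~Conti, \emph{Non-Linear Differential Equations}. New York: Macmillan, 1964.

\bibitem{Attouch2016}
H.~Attouch, J.~Peypouquet, and P.~Redont, ``Fast convex optimization via inertial dynamics with Hessian driven damping,'' arXiv:1601.07113, 2016.

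\bibitem{Yu2005}
S.~Yu, X.~Yu, B.~Shirinzadeh, and Z.~Man, ``Continuous finite-time control for robotic manipulators with terminal sliding mode,'' \emph{Automatica}, vol.~41, no.~11, pp.~1957--1964, 2005.

\bibitem{Hu2018}
Q.~Hu and B.~Jiang, ``Continuous finite-time attitude control for rigid spacecraft based on angular velocity observer,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~54, no.~3, pp.~1082--1092, 2018.

\bibitem{Filippov1988}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Dordrecht: Kluwer, 1988.

\end{thebibliography}
\end{document}
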